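\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cro}{cr}
\DeclareMathOperator{\Unique}{Unique}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{kor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{bem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Intrinsic volumes of moment cones]{Intrinsic volumes of moment cones: real zeros, limit theorems and compressed sensing of completely monotone signals}
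\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the conic intrinsic volumes of a cone spanned by geometric sequences are given by the law of the number of sign changes of a Gaussian power series. In particular, the convex hull of the curve traced by $d$ independent copies of this series over an interval contains the origin with the same probability as one copy has at least $d$ zeros there. This yields an exact formula for the probability that a positive sum of $k$ decaying exponentials is determined by $d$ Gaussian measurements. For signals of length $n$ the threshold is $d=2k+\frac1{2\pi}\log n$, and $2k+O(\log^2n)$ measurements recover all such signals simultaneously.
\end{abstract}

\maketitle

\section{Introduction}

We compute the conic intrinsic volumes of cones of completely monotone sequences. The question arises from compressed sensing. A non-negative signal in $\R^n$ with a fixed number $k$ of non-zero entries is singled out among all non-negative signals by about $n/2$ Gaussian measurements \cite{DT}. Kabluchko and Steigenberger \cite{KS} proved that a monotone signal with $k$ jumps needs only $(k+\frac12)\log n$. They end their paper by observing that taking partial sums thus makes a signal far more compressible. How far does this go if one keeps summing?

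Each summation adds one order of monotonicity. By Hausdorff's theorem, the sequences that are monotone of all orders are the moment sequences
\[
u_i=\int x^i\,\mu(dx),\qquad i=0,1,2,\dots,
\]
of finite measures $\mu\ge0$ on $[0,1]$. The sparse ones are those for which $\mu$ consists of $k$ atoms. The analysis in \cite{KS} rests on exact formulas coming from reflection groups, and no such group is available here. We show that the problem has an exact solution nevertheless, in which the $r$-Lah distribution of \cite{KS} is replaced by the law of the number of real zeros of
\[
f(x)=\sum_{i=0}^\infty g_ix^i,\qquad g_0,g_1,\dots\text{ independent standard Gaussian}.
\]
Let $I\subset(-1,1)$ be a compact interval, $N_I$ the number of zeros of $f$ in $I$, and $F=(f_1,\dots,f_d)$ a vector of independent copies of $f$. Our main result, Theorem~\ref{main}, implies that for all $d\ge1$
\begin{equation}\label{intro1}
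\P[0\in\conv F(I)]=\P[N_I\ge d].
\end{equation}
For $d=1$ this is the intermediate value theorem. The version for finite sets contains Wendel's formula \cite{Wen} as a limiting case. We deduce that a signal with $k$ atoms inside $I$ is determined by $d$ Gaussian measurements, among the moment sequences of measures on $I$, with probability exactly
\begin{equation}\label{intro2}
\P[N_I\le d-2k-1],
\end{equation}
wherever the atoms lie. For signals of length $n$ and measures on all of $[0,1]$, the threshold is
\[
d=2k+\frac{\log n}{2\pi}.
\]
Thus sparsity and length contribute additively, whereas for monotone signals they multiply. To first order, the same threshold governs the simultaneous recovery of all signals with $k$ atoms, provided that $k\ll\log n/\log\log n$ or $k\gg\log^2n$. Between these two ranges we do not locate the simultaneous threshold. All results concern noiseless measurements.

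Complete sequences of intrinsic volumes are known for few cones. Examples are orthants, circular cones and Weyl chambers; see \cite{ALMT,KM}. Kabluchko \cite{Kab} recently treated the cones associated with the Ornstein--Uhlenbeck process. For moment cones, Kato and Kuriki \cite{KK} obtained integral formulas for the outermost intrinsic volumes, which settles the case of low degree. The real zeros of Gaussian polynomials go back to Kac \cite{Kac}, and our proof builds on the Pfaffian formula for the signs of $f$ due to Matsumoto and Shirai \cite{MS}. As for recovery, it is classical that $2k+1$ measurements suffice if they form a Chebyshev system; see, e.g., \cite{dCG}. For Gaussian measurements, Cai, Qu, Xu and Ye \cite{CQXY} proved that $O(k\log^2n)$ suffice, by a method which also covers complex exponentials and noise.

Section~\ref{s2} collects the facts we need about cones and about $f$. Section~\ref{s3} contains the main identity. In Section~\ref{s4} we pass to sequences of finite length, and in Section~\ref{s5} we prove \eqref{intro2} and the weak and strong threshold theorems.

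\section{Intrinsic volumes and the Gaussian power series}\label{s2}

Let $C$ be a closed convex cone in a Euclidean space, $\Pi_C$ the metric projection onto $C$, and $g$ a standard Gaussian vector. The intrinsic volumes of $C$ form the distribution of an integer-valued random variable $V(C)$. For polyhedral $C$, it is the dimension of the face whose relative interior contains $\Pi_Cg$. It does not depend on the ambient space, and $V(\R^j\times C)\eqd j+V(C)$. We use the following standard facts \cite{ALMT,MT,Sch}. First,
\begin{equation}\label{chi}
\|\Pi_Cg\|^2=\sup_{v\in C}\bigl(2\langle g,v\rangle-\|v\|^2\bigr)\eqd\chi^2_{V(C)},
\end{equation}
where the right-hand side is a mixture of chi-squared laws. Second, if $C$ is not a subspace and $G$ is a standard Gaussian matrix with $d$ rows, then
\begin{gather}
\P[\ker G\cap C\ne\{0\}]=2\,\P[V(C)\in\{d+1,d+3,\dots\}],\label{crofton}\\
\P[V(C)\ge d+1]\le\P[\ker G\cap C\ne\{0\}]\le\P[V(C)\ge d].\label{interlace}
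\end{gather}
Moreover, on this event $\ker G$ almost surely meets the relative interior of $C$.

We identify a real square-summable sequence with its power series $h$, so that $\|h\|^2$ is the mean of $|h|^2$ over the unit circle. Call this Hilbert space $H$. For $|x|<1$ put
\[
e_x=(1,x,x^2,\dots),\qquad \hat e_x=\sqrt{1-x^2}\,e_x .
\]
Then $\langle h,e_x\rangle=h(x)$ and $\langle e_x,e_y\rangle=1/(1-xy)$, and we write $f(x)=\langle g,e_x\rangle$. In the coordinates $x=\tanh s$, $y=\tanh t$ we have $\langle\hat e_x,\hat e_y\rangle=\sech(s-t)$. In particular, $s$ is arc length on the curve $\hat e$. The Blaschke factor $b_y(z)=(z-y)/(1-yz)$ has modulus one on the unit circle.

The next two lemmas are known. Part (a) of the first is the real form of an observation of Peres and Vir\'ag \cite{PV}, and part (b) is the inversion formula for Cauchy matrices.

\begin{lem}\label{blaschke}
Let $B=b_{y_1}\cdots b_{y_k}$ with $y_1,\dots,y_k\in(-1,1)$.

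(a) The orthogonal projection of $e_x$ onto $BH$ is $B(x)\cdot Be_x$. The process $\tilde f(x)=\langle g,Be_x\rangle$ is a copy of $f$, independent of the component of $g$ in $(BH)^\perp$. If the $y_i$ are distinct, then
\[
f(x)-\E[f(x)\mid f(y_1),\dots,f(y_k)]=B(x)\tilde f(x).
\]

(b) If the $y_i$ are distinct and $\Sigma_{ij}=1/(1-y_iy_j)$, then $(\Sigma^{-1})_{ij}=\Sigma_{ij}/(B'(y_i)B'(y_j))$.
\end{lem}

\begin{proof}
Multiplication by $B$ is an isometry, and $\langle Bh,e_x\rangle=B(x)h(x)=\langle Bh,B(x)Be_x\rangle$. For distinct $y_i$ we have $(BH)^\perp=\lin\{e_{y_1},\dots,e_{y_k}\}$. This gives (a). By partial fractions, the functions $B(z)/((z-y_i)B'(y_i))$ lie in this linear hull, where they form the basis dual to $(e_{y_i})$. Their Gram matrix is therefore $\Sigma^{-1}$. Computing it on the unit circle, where $|B|=1$, gives (b).
\end{proof}

A \emph{matching} $M$ is a set of disjoint pairs $(i,j)$ of integers with $i<j$. Let $S(M)$ be the union of its pairs. Two pairs $(i,j)$ and $(i',j')$ \emph{cross} if $i<i'<j<j'$, and $\cro(M)$ denotes the number of crossings.

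\begin{lem}[Matsumoto and Shirai \cite{MS}]\label{pfaff}
Let $-1<x_1<\dots<x_m<1$ and $\sigma_i=\sgn f(x_i)$. Put $\rho_{ij}=\langle\hat e_{x_i},\hat e_{x_j}\rangle$ and $A_{ij}=\frac2\pi\arcsin\rho_{ij}$. Then
\[
\E[\sigma_1\cdots\sigma_m]=\sum_{M:\,S(M)=\{1,\dots,m\}}(-1)^{\cro(M)}\prod_{(i,j)\in M}A_{ij}.
\]
\end{lem}

\begin{proof}
We include a short argument. For odd $m$ both sides vanish, and for even $m$ we use induction from $m=0$. Regard both sides as functions of a general correlation matrix. By Plackett's identity \cite{Pla}, the derivative of the left-hand side in $\rho_{ij}$ is
\[
\frac{2}{\pi\sqrt{1-\rho_{ij}^2}}\;\E\Bigl[\prod_{l\ne i,j}\sigma_l\Bigm|f(x_i)=f(x_j)=0\Bigr].
\]
By Lemma~\ref{blaschke}(a), the conditional expectation equals $(-1)^{j-i-1}\E\prod_{l\ne i,j}\sigma_l$. In a matching of $\{1,\dots,m\}$ containing $(i,j)$, the number of pairs crossing $(i,j)$ has the parity of $j-i-1$. By induction, the two sides have the same gradient at every matrix of the form $(\sech(s_i-s_j))$ with $s_1<\dots<s_m$. Replace $s_i$ by $\lambda s_i$ and let $\lambda$ run from $1$ to $\infty$. The difference of the two sides stays constant, and both tend to $0$.
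\end{proof}

\section{Intrinsic volumes and real zeros}\label{s3}

\subsection{Finitely many generators}

\begin{theorem}\label{main}
Let $-1<x_1<\dots<x_m<1$ and $\varepsilon_1,\dots,\varepsilon_m\in\{\pm1\}$. Let $N$ be the number of sign changes in the sequence $\varepsilon_1f(x_1),\dots,\varepsilon_mf(x_m)$, and let $\beta$ be uniform on $\{0,1\}$ and independent of $N$. Then
\[
V\bigl(\pos\{\varepsilon_1e_{x_1},\dots,\varepsilon_me_{x_m}\}\bigr)\eqd N+\beta .
\]
\end{theorem}

\begin{proof}
Call the cone $C$. We compare two random subsets of $\{1,\dots,m\}$: the set of generators used by $\Pi_Cg$, and the set of positions of sign changes. A subset $J$ is encoded by $\zeta\in\{\pm1\}^m$, with $\zeta_l=-1$ if and only if $l\in J$.

Put $Y_i=\varepsilon_i\sigma_i$ and $a(M)=\prod_{(i,j)\in M}\varepsilon_i\varepsilon_jA_{ij}$. Expanding $\prod_{i\in S}(1+t_iY_i)$ and applying Lemma~\ref{pfaff}, we obtain for every index set $S$ and all signs $t_i$
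\begin{equation}\label{orthant}
\P[Y_i=t_i\text{ for all }i\in S]=2^{-|S|}\sum_{M:\,S(M)\subseteq S}(-1)^{\cro(M)}a(M)\prod_{i\in S(M)}t_i .
\end{equation}
If $S(M)=\{i_1<\dots<i_{2r}\}$, let $O(M)$ be the set of integers lying strictly between $i_{2q-1}$ and $i_{2q}$ for some $q$. It is disjoint from $S(M)$.

\emph{Step 1: the sign changes.} Put $Y_0=1$, and let $p'(\zeta)$ be the probability that $Y_{l-1}Y_l=\zeta_l$ for all $l$. Formula \eqref{orthant} with $t_i=\zeta_1\cdots\zeta_i$ gives
\begin{equation}\label{pprime}
p'(\zeta)=2^{-m}\sum_M(-1)^{\cro(M)}a(M)\prod_{q=1}^{|M|}\zeta_{i_{2q}}\prod_{l\in O(M)}\zeta_l,
\end{equation}
where $M$ runs over all matchings with $S(M)\subseteq\{1,\dots,m\}$. Since $f\eqd-f$, the sign $Y_1$ is uniform and independent of $(Y_{l-1}Y_l)_{l\ge2}$. Hence under $p'$ the number of minus signs in $\zeta$ has the law of $N+\beta$.

\emph{Step 2: the faces.} Let $p(\zeta)$ be the probability that $\Pi_Cg$ lies in the relative interior of the face indexed by $J$. Write $X_i=\varepsilon_if(x_i)$, and let $\Gamma$ be the covariance matrix of $X_J=(X_i)_{i\in J}$. The event in question occurs if and only if
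\[
\Gamma^{-1}X_J>0\qquad\text{and}\qquad X_i-\E[X_i\mid X_J]\le0\quad\text{for all }i\notin J.
\]
These two conditions are independent. Let $B=\prod_{j\in J}b_{x_j}$ and $t_i=\prod_{l>i}\zeta_l$. Then $t_i$ is the sign of $B'(x_i)$ for $i\in J$, and the sign of $B(x_i)$ for $i\notin J$. The vector $\Gamma^{-1}X_J$ has covariance $\Gamma^{-1}$, so by Lemma~\ref{blaschke}(b) its signs have the law of $(t_iY_i)_{i\in J}$. By Lemma~\ref{blaschke}(a), the signs of the residuals have the law of $(t_iY_i)_{i\notin J}$. Using $f\eqd-f$ again, we arrive at
\[
p(\zeta)=\P[Y_i=t_i\text{ for all }i\in J]\cdot\P[Y_i=t_i\text{ for all }i\notin J].
\]

Insert \eqref{orthant} for both factors. A matching inside $J$ together with a matching outside $J$ is the same as one matching $M$ with $\zeta_i=\zeta_j$ for all $(i,j)\in M$. Call this common value the colour of the pair. Let $\cro_=(M)$ and $\cro_{\ne}(M)$ count the crossings of pairs of equal and of different colours. Then $p(\zeta)$ is the sum over these matchings of
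\[
2^{-m}(-1)^{\cro_=(M)}a(M)\prod_{(i,j)\in M}\ \prod_{i<l\le j}\zeta_l .
\]
We sort the factors of the double product. The indices $l\notin S(M)$ contribute $\prod_{l\in O(M)}\zeta_l$. The indices $l=j$ contribute the product of the colours. A pair nested in another pair contributes the square of its colour, which is $1$. Two crossing pairs contribute the product of their colours, and these factors multiply to $(-1)^{\cro_{\ne}(M)}$. Finally, $(\zeta_i+\zeta_j)/2$ equals the colour if $\zeta_i=\zeta_j$ and vanishes otherwise. Therefore
\begin{equation}\label{p}
p(\zeta)=2^{-m}\sum_M(-1)^{\cro(M)}a(M)\prod_{(i,j)\in M}\frac{\zeta_i+\zeta_j}2\prod_{l\in O(M)}\zeta_l,
\end{equation}
where $M$ now runs over the same matchings as in \eqref{pprime}.

\emph{Step 3: comparison.} Fix $M$. In \eqref{pprime}, its term depends on $\zeta$ through a product of $|M|+|O(M)|$ distinct coordinates. In \eqref{p}, it depends on $\zeta$ through an average of such products. By symmetry, the sum of a product of distinct coordinates over all $\zeta$ with exactly $j$ minus signs depends only on the number of factors. Hence $p$ and $p'$ give the same mass to this set of $\zeta$. That is, $\P[V(C)=j]=\P[N+\beta=j]$.
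\end{proof}

\begin{kor}\label{wendel}
In the setting of Theorem~\ref{main}, for every $d\ge1$,
\begin{equation}\label{wendelf}
\P\bigl[0\in\conv\{\varepsilon_1F(x_1),\dots,\varepsilon_mF(x_m)\}\bigr]=\P[N\ge d].
\end{equation}
For $0\le k<d\le m$, the expected number of $k$-faces of $\pos\{F(x_1),\dots,F(x_m)\}\subseteq\R^d$ equals
\[
\sum_{|J|=k}\P[N^J\le d-k-1],
\]
where $N^J$ counts the sign changes of $f(x_i)\prod_{j\in J}(x_i-x_j)$ along $i\notin J$.
\end{kor}

\begin{proof}
Since $2\P[N+\beta=j]=\P[N\in\{j-1,j\}]$, the first claim follows from \eqref{crofton}. Now project $\R^d$ along the linear hull of the $F(x_j)$, $j\in J$. Almost surely, these vectors span a face if and only if the convex hull of the projections of the others misses the origin. By Lemma~\ref{blaschke}(a), those projections are distributed as $\tilde F(x_i)\prod_{j\in J}b_{x_j}(x_i)$, where $\tilde F$ consists of $d-k$ independent copies of $f$. Apply \eqref{wendelf}.
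\end{proof}

\begin{bem}
If the gaps between the numbers $\artanh x_i$ tend to infinity, the normalized vectors $F(x_i)$ become independent and $N$ becomes binomial with parameters $m-1$ and $\frac12$. Corollary~\ref{wendel} then turns into the Gaussian cases of Wendel's formula \cite{Wen} and of the Donoho--Tanner formula for projected orthants \cite{DT}.
\end{bem}

\subsection{The moment cone of an interval}

Let $I=[a,b]$ with $-1<a<b<1$, and let $K_I\subset H$ be the cone of all $\int_Ie_x\,\mu(dx)$, where $\mu\ge0$ is a finite measure. For such a vector $v$ we have $\langle g,v\rangle=\int f\,d\mu$. In view of \eqref{chi}, the next theorem says that the intrinsic volumes of $K_I$ form the law of $N_I+\beta$.

\begin{theorem}\label{interval}
Identity \eqref{intro1} holds for all $d\ge1$, and
\[
Z_I:=\sup_{v\in K_I}\bigl(2\langle g,v\rangle-\|v\|^2\bigr)\eqd\chi^2_{N_I+\beta}.
\]
Moreover, almost surely the origin is not a boundary point of $\conv F(I)$.
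\end{theorem}

\begin{proof}
The constant term of $F$ translates $\conv F(I)$ by a Gaussian vector independent of the other terms. Since the boundary of a convex set is a Lebesgue null set, the last claim follows.

Take finite sets $E_1\subset E_2\subset\dots$ whose union is dense in $I$. Almost surely the zeros of $f$ in $I$ are simple and differ from $a$ and $b$, so the number of sign changes of $f$ on $E_r$ increases to $N_I$. The supremum over $\pos\{e_x:x\in E_r\}$ increases to $Z_I$ by continuity. If $0$ is an interior point of $\conv F(I)$, then $0\in\conv F(E_r)$ for large $r$. It remains to let $r\to\infty$ in Theorem~\ref{main}, combined with \eqref{chi}, and in \eqref{wendelf}.
\end{proof}

In statistical terms, this is the exact null distribution of the likelihood ratio statistic for testing a zero mean against a mean in $K_I$ in Gaussian white noise.

\subsection{Expectation, variance and central limit theorem}

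The following facts about $N_I$ are essentially known \cite{Kac,Mas,MS}. By Theorem~\ref{interval} they become facts about $K_I$. For instance, its statistical dimension $\E Z_I$ is exactly $\frac12+\frac\ell\pi$.

\begin{prop}\label{clt}
Let $\ell=\artanh b-\artanh a$. Then $\E N_I=\ell/\pi$. As $\ell\to\infty$, we have $\Var N_I\sim\frac2\pi(1-\frac2\pi)\ell$, and $(N_I-\E N_I)/\sqrt{\Var N_I}$ converges to the standard normal law.
\end{prop}

\begin{proof}
Let $A(s)=\frac2\pi\arcsin\sech s$ for $s\ge0$, so that $A'(s)=-\frac2\pi\sech s$. Use a grid of mesh $h=\ell/2^r$ in the coordinate $s$. A cell carries a sign change with probability $(1-A(h))/2\sim h/\pi$. By Lemma~\ref{pfaff}, the indicators for two cells shifted by $s\ge h$ have covariance $(A(s+h)A(s-h)-A(s)^2)/4$. Monotone convergence gives the expectation and
\[
\Var N_I=\frac\ell\pi+\frac12\int_0^\ell(\ell-s)\bigl(AA''-A'^2\bigr)(s)\,ds .
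\]
Integration by parts gives $\int_0^\infty(AA''-A'^2)=\frac2\pi-\frac8{\pi^2}$. Finally, the number of zeros of a smooth stationary Gaussian process is asymptotically normal if the covariance function and its second derivative are square integrable \cite{Cuz,Slu}. This applies to $\sech$.
\end{proof}

\section{Limit theorems for sequences of finite length}\label{s4}

Identify $\R^n$ with the space $\mathcal P_n\subset H$ of polynomials of degree less than $n$. The first $n$ terms of completely monotone sequences form the cone
\[
\mathcal M_n=\pos\{(1,x,\dots,x^{n-1}):x\in[0,1]\}.
\]
From now on $n$ is large, $L=\log n$, and all implied constants are absolute.

Let $0\le 2k<n$ and $y\in[0,1]^k$. Put
\[
Q_y(z)=\prod_{i=1}^k(z-y_i),\qquad W_y=Q_y^2\,\mathcal P_{n-2k}\subseteq\R^n .
\]
For $x\in[0,1]$ define $\kappa_x\in W_y$ by $\langle Q_y^2q,\kappa_x\rangle=q(x)$ for all $q\in\mathcal P_{n-2k}$, and let $\hat\kappa_x=\kappa_x/\|\kappa_x\|$. Consider the closed cones
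\[
C_y=\pos\{\kappa_x:x\in[0,1]\},\qquad T_y=W_y^\perp+C_y .
\]
Then $V(T_y)\eqd2k+V(C_y)$, and the polar cone of $T_y$ is
\begin{equation}\label{polar}
T_y^\circ=\{Q_y^2q:\ q\in\mathcal P_{n-2k},\ q\le0\text{ on }[0,1]\}.
\end{equation}

These are the tangent cones of $\mathcal M_n$. Indeed, if $u\in\mathcal M_n$ comes from an atomic measure, then the polar of $\pos(\mathcal M_n-u)$ consists of the polynomials that are non-positive on $[0,1]$ and vanish at the atoms. Interior zeros of such polynomials are at least double. Hence
\begin{equation}\label{tangent}
\overline{\pos(\mathcal M_n-u)}\subseteq T_y\quad\text{if the atoms are among }y_1,\dots,y_k,
\end{equation}
with equality if there are exactly $k$ atoms and they lie in $(0,1)$.

\begin{theorem}\label{finite}
Uniformly in $0\le k<n/2$ and $y\in[0,1]^k$,
\[
\E V(T_y)=2k+\frac{\log n}{2\pi}+O\bigl(\log(k+2)+\log\log n\bigr).
\]
If $k$ and $y$ depend on $n$ and $\log(k+2)=o(\sqrt{\log n})$, then
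\[
\frac{V(T_y)-2k-\frac1{2\pi}\log n}{\sqrt{\frac1\pi(1-\frac2\pi)\log n}}\ \xrightarrow[n\to\infty]{d}\ \mathcal N(0,1).
\]
\end{theorem}

The proof uses two lemmas. Note first that if $p\in\mathcal P_n$ vanishes at $c\in[0,1]$, then
\begin{equation}\label{divide}
\Bigl\|\frac p{z-c}\Bigr\|\le\min\Bigl\{n,\frac1{1-c}\Bigr\}\|p\|,
\end{equation}
because the $i$-th coefficient of the quotient is $\sum_{l\ge0}c^lp_{i+l+1}$.

\begin{lem}\label{kernel}
For all $x,x'\in[0,1]$ and all distinct $c_1,\dots,c_r\in[0,1)$:
\begin{enumerate}
\item[(a)] $\langle\kappa_x,\kappa_{x'}\rangle\ge0$;
\item[(b)] $\|\frac d{dx}\hat\kappa_x\|\le\min\{n,1/(1-x^2)\}$;
\item[(c)] $\dist(\hat\kappa_x,\lin\{\kappa_{c_1},\dots,\kappa_{c_r}\})\le\prod_j|b_{c_j}(x)|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p=Q_y^2q\in W_y$ be a unit vector orthogonal to all $\kappa_{c_j}$. Then $q(c_j)=0$ for all $j$, so $p/\prod_jb_{c_j}$ is again a unit vector in $W_y$. Pairing it with $\kappa_x$ gives $|q(x)|\le\|\kappa_x\|\prod_j|b_{c_j}(x)|$, which is (c).

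For $r=1$, (c) shows that $\kappa_x$ and $\kappa_{x'}$ are never orthogonal if $x,x'<1$. Now (a) follows by continuity.

The norm in (b) is the supremum of $q'(x)/\|\kappa_x\|$ over all $p=Q_y^2q$ in the unit ball of $W_y$ with $q(x)=0$. Pairing $p/b_x$ with $\kappa_x$ gives the bound $1/(1-x^2)$. Pairing $p/(z-x)$ with $\kappa_x$ gives the bound $n$, by \eqref{divide}.
\end{proof}

Let $\gamma$ be one of the curves $\hat\kappa$, $\hat e$. For a compact interval $S$ in its domain put
\begin{equation}\label{Zdef}
Z_\gamma(S)=\sup_{\mu\ge0}\Bigl(2\int_S\langle g,\gamma_x\rangle\,\mu(dx)-\Bigl\|\int_S\gamma_x\,\mu(dx)\Bigr\|^2\Bigr).
\end{equation}
Both curves have non-negative inner products, so $Z_\gamma(S\cup S')\le Z_\gamma(S)+Z_\gamma(S')$.

\begin{lem}\label{curve}
If $\gamma$ has length $\ell$ on $S$, then $\E Z_\gamma(S)\le8(\ell+1)$, and every $\mu\ge0$ satisfies
\[
\mu(S)^2\le2(\ell+1)\Bigl\|\int_S\gamma_x\,\mu(dx)\Bigr\|^2 .
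\]
\end{lem}

\begin{proof}
Cut $S$ into at most $\ell+1$ pieces $S_j$ on which $\gamma$ has length at most $1$. Inner products within a piece are at least $\cos1>\frac12$, so $\|\int\gamma\,d\mu\|^2\ge\frac12\sum_j\mu(S_j)^2$. The Cauchy--Schwarz inequality gives the second claim. The same bound yields $Z_\gamma(S_j)\le2\sup_{S_j}\langle g,\gamma_x\rangle^2$. The supremum of $|\langle g,\gamma_x\rangle|$ over $S_j$ is at most its initial value plus the total variation, so it has $L^2$-norm at most $2$. Now sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
By \eqref{chi}, the variable $Z:=Z_{\hat\kappa}([0,1])$ has the law $\chi^2_{V(C_y)}$. By Lemma~\ref{kernel}(b), the curve $\hat\kappa$ has length at most $1+L$, so $\E Z=O(L)$. Put $R=(k+1)^3L^{11}$. If $R>n/2$, the first claim follows already. Assume $R\le n/2$ and let $I=[0,1-R/n]$. We compare $Z$ with $Z_I=Z_{\hat e}(I)$.

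\emph{Step 1: the curves are close on $I$.} Let $Q_*(z)=\prod_i(1-y_iz)$. Since $|Q_*|=|Q_y|$ on the unit circle, the map $Q_y^2q\mapsto Q_*^2q$ is an isometry of $W_y$ onto $W_*=Q_*^2\mathcal P_{n-2k}$. We transport $\hat\kappa$ by this isometry, which does not affect the law of $Z$. For $x<1$, the vector $\hat\kappa_x$ then becomes the normalized projection of $\hat e_x$ onto $W_*$.

Let $r=\lfloor n/(4k+4)\rfloor$ and $\rho=1-L/r\in(0,1)$. Consider the polynomials
\[
h_i(z)=\frac{1-y_iz}{1-\rho y_iz}\bigl(1-(\rho y_iz)^r\bigr),\qquad h=\prod_{i=1}^kh_i^2 .
\]
On the unit circle the fraction has modulus at most $2/(1+\rho)\le1+L/r$, and its distance from $1$ in $H$ is at most $\sqrt{1-\rho}$. Also $\rho^r\le1/n$. Since $kL/r=O(1)$, all partial products of $h$ are $O(1)$ on the circle. Telescoping gives $\|h-1\|=O(\sqrt{(k+1)^3L/n})$.

Let $x\in I$, and let $p$ consist of the terms of $\hat e_x$ of degree less than $n/2$. Then $hp/Q_*^2$ is a polynomial of degree less than $2k(r-1)+n/2\le n-2k$, so $hp\in W_*$. We have $\|p-\hat e_x\|\le e^{-R/2}$, and $|\hat e_x|\le\sqrt{2n/R}$ on the circle. Hence $\|hp-\hat e_x\|=O(L^{-5})$, and therefore
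\[
\eta:=\sup_{x\in I}\|\hat\kappa_x-\hat e_x\|=O(L^{-5}).
\]

\emph{Step 2: the suprema are close.} Let $D=\langle g,\hat\kappa_x-\hat e_x\rangle$, viewed as a function of $s=\artanh x$, and let $\Delta=\sup_I|D|$. Then $\E D^2\le\eta^2$, and $\E D'^2\le4$ by Lemma~\ref{kernel}(b). From $\Delta^2\le D(0)^2+2\int|DD'|\,ds$ we get $\E\Delta^2=O(\eta L)=O(L^{-4})$.

Let $Z^*=Z_{\hat\kappa}(I)+Z_I$, so that $\E Z^*=O(L)$. By Lemma~\ref{curve}, the supremum \eqref{Zdef} over $I$ is attained for either curve. At a maximizer $\mu$ it equals $\|\int\gamma\,d\mu\|^2$, so $\mu(I)^2=O(LZ^*)$. At any $\mu$, the two objective functions differ by at most $2\Delta\mu(I)+2\eta\mu(I)^2$. It follows that
\[
\E|Z_{\hat\kappa}(I)-Z_I|=O\bigl(\E[\Delta\sqrt{LZ^*}]+\eta L\,\E Z^*\bigr)=O(1/L).
\]
Next, $0\le Z-Z_{\hat\kappa}(I)\le Z_{\hat\kappa}([1-R/n,1])$, and $\hat\kappa$ has length at most $1+\log R$ on the last interval. Lemma~\ref{curve} gives
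\begin{equation}\label{close}
\E|Z-Z_I|=O(\log R).
\end{equation}
By Theorem~\ref{interval} and Proposition~\ref{clt}, $\E Z_I=L/(2\pi)+O(\log R)$. This proves the first claim.

\emph{Step 3: the limit law.} Now $\log R=o(\sqrt L)$. Put $\lambda=L/(2\pi)$, and let $V$ be either $N_I+\beta$ or $V(C_y)$. In both cases $\chi^2_V/\lambda\to1$ in probability, by Proposition~\ref{clt} and \eqref{close}. Hence $V/\lambda\to1$ in probability. Conditioning on $V$, we obtain for real $\theta$
\[
\E\,e^{i\theta(\chi^2_V-\lambda)/\sqrt L}=e^{-\theta^2/(2\pi)}\,\E\,e^{i\theta(V-\lambda)/\sqrt L}+o(1).
\]
By \eqref{close}, the left-hand sides for the two choices of $V$ differ by $o(1)$. So $(V(C_y)-\lambda)/\sqrt L$ has the same limit law as $(N_I-\lambda)/\sqrt L$. The latter is given by Proposition~\ref{clt} with $\ell=L/2+o(\sqrt L)$.
\end{proof}

\section{Application to compressed sensing of completely monotone signals}\label{s5}

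Let $G$ be a matrix with $d$ rows and independent standard Gaussian entries. For a cone $K$ and a signal $u\in K$, let $\Unique(G,u,K)$ be the event that no other $v\in K$ satisfies $Gv=Gu$. Equivalently, $\ker G\cap\pos(K-u)=\{0\}$.

\subsection{The exact recovery probability}

Here $G$ has infinitely many columns. It acts on exponentially decaying sequences, and $Ge_x=F(x)$.

\begin{theorem}\label{exact}
Let $u=\sum_{i=1}^kw_ie_{y_i}$, where $w_i>0$ and $y_1,\dots,y_k$ are distinct interior points of $I$. Then for all $d\ge1$
\[
\P[\Unique(G,u,K_I)]=\P[N_I\le d-2k-1].
\]
\end{theorem}

\begin{proof}
Let $D=\pos(K_I-u)=K_I+\lin\{e_{y_1},\dots,e_{y_k}\}$ and $B=\prod_ib_{y_i}$. The space $E=(B^2H)^\perp$ has dimension $2k$ and is spanned by the $e_{y_i}$ and the derivatives $e'_{y_i}$. Taking difference quotients on both sides of each $y_i$, we see that the closure of $GD$ contains $GE$.

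If $GD$ is dense in $\R^d$, recovery fails. Indeed, then $GD=\R^d$ by convexity. Choose $x\in I\setminus\{y_1,\dots,y_k\}$ and $v\in D$ with $Gv=-Ge_x$. Then $v+e_x$ belongs to $\ker G\cap D$. It is not zero, being the moment sequence of a signed measure on $I$ with an atom at $x$. This settles the case $d\le2k$, in which $GE=\R^d$ almost surely.

Let $d>2k$. Then $G$ is almost surely injective on $E$. Let $P$ be the orthogonal projection onto $(GE)^\perp\cong\R^{d-2k}$. By Lemma~\ref{blaschke}(a) applied to $B^2$,
\[
PF(x)=B(x)^2\tilde F(x),
\]
where, given the restriction of $G$ to $E$, the process $\tilde F$ consists of $d-2k$ independent copies of $f$.

If $0$ is an interior point of $\conv\tilde F(I)$, then $PGD$ is dense in $(GE)^\perp$. Hence $GD$ is dense in $\R^d$, and recovery fails. Suppose instead that $0\notin\conv\tilde F(I)$, and let $v=\int e_x\,d\mu+\sum_ic_ie_{y_i}\in D$ satisfy $Gv=0$. Then $\int B^2\tilde F\,d\mu=0$, so $\mu$ is carried by the zeros of $B$. Thus $v\in E$, and $v=0$. Theorem~\ref{interval} in dimension $d-2k$ completes the proof.
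\end{proof}

\begin{bem}
With the minimal number $d=2k+1$ of measurements, the recovery probability is the probability that $f$ has no zero in $I$. For $I=[0,1-1/n]$ this is known to be $n^{-3/16+o(1)}$; see \cite{PS,FTZ}.
\end{bem}

\subsection{Threshold phenomena}

From now on $G$ is a $d\times n$ matrix, $n\to\infty$, and $d$ and $k<n/2$ depend on $n$.

\begin{theorem}[Weak threshold]\label{weak}
For each $n$, let $u\in\mathcal M_n$ be the moment vector of a measure with $k$ atoms, all in $(0,1)$. Suppose that $d/(2k+\frac1{2\pi}\log n)\to\alpha\in[0,\infty]$. Then
\[
\lim_{n\to\infty}\P[\Unique(G,u,\mathcal M_n)]=\begin{cases}1,&\text{if }\alpha>1,\\0,&\text{if }\alpha<1.\end{cases}
\]
If $\log(k+2)=o(\sqrt{\log n})$ and, for some $c\in\R$,
\[
d=2k+\frac{\log n}{2\pi}+(c+o(1))\sqrt{\frac1\pi\Bigl(1-\frac2\pi\Bigr)\log n},
\]
then the limit is $\frac1{\sqrt{2\pi}}\int_{-\infty}^ce^{-t^2/2}\,dt$.
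\end{theorem}

\begin{proof}
By \eqref{tangent}, \eqref{interlace} and the remark following \eqref{interlace}, the probability lies between $\P[V(T_y)\le d-1]$ and $\P[V(T_y)\le d]$. So the second claim follows from Theorem~\ref{finite}. For the first claim we need $V(T_y)/(2k+L/(2\pi))\to1$ in probability. If $k\le L^2$, this follows from the central limit theorem in Theorem~\ref{finite}. If $k>L^2$, it follows from $\E V(C_y)=O(L)$ and Markov's inequality.
\end{proof}

\begin{theorem}[Strong threshold]\label{strong}
There is an absolute constant $c_0$ with the following property. Suppose that $k\ge1$ and that one of the two conditions
\begin{enumerate}
\item[(a)] $d\ge2k+c_0\log^2n$,
\item[(b)] $k\le\log n/\log\log n$ and $d\ge\frac1{2\pi}\log n+c_0\sqrt{k\log n\,\log\log n}$
\end{enumerate}
holds. Then, with probability tending to $1$, the event $\Unique(G,u,\mathcal M_n)$ occurs simultaneously for the moment vectors $u$ of all measures on $[0,1]$ with at most $k$ atoms.
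\end{theorem}

We first discretize the family of cones $T_y$. Say that $y$ \emph{$\epsilon$-covers} $y'$ if
\[
\|Q_{y'}^2q-Q_y^2q\|\le\epsilon\|Q_y^2q\|\qquad\text{for all }q\in\mathcal P_{n-2k}.
\]
In this case every $v\in T_{y'}$ satisfies
\begin{equation}\label{cover}
\dist(v,T_y)\le\epsilon\|v\|.
\end{equation}
Indeed, the distance is the supremum of $\langle v,Q_y^2q\rangle$ over the unit ball of the cone \eqref{polar}, and $\langle v,Q_{y'}^2q\rangle\le0$ for these $q$. An \emph{$\epsilon$-net} is a subset of $[0,1]^k$ such that every $y'\in[0,1]^k$ is $\epsilon$-covered by one of its elements.

\begin{lem}\label{nets}
For $0<\epsilon\le1$ there is an $\epsilon$-net of size $(O(kL/\epsilon))^k$. There is also an $n^{-3}$-net of size $\exp(O(L^3))$.
\end{lem}

\begin{proof}
By \eqref{divide}, replacing one factor $z-c$ of $p\in\mathcal P_n$ by $z-c'$ changes $p$ by at most $\theta\|p\|$, provided that $|c-c'|\le\theta\max\{1/n,1-c\}$. Doing this $2k$ times gives a relative error of at most $(1+\theta)^{2k}-1\le4k\theta$ if $4k\theta\le1$. There is a set of $O(L/\theta)$ points $c$ which serves all $c'\in[0,1]$. The choice $\theta=\epsilon/(4k)$ proves the first claim.

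For the second claim, lower all coordinates of $y'$ that exceed $1-n^{-6}$ to this value. By the above, this causes a relative error $O(n^{-4})$. Cover $[0,1-n^{-6}]$ by $O(L)$ intervals $I_j=[a_j,a_{j+1})$, where $a_j=1-2^{-j}$, $j\ge0$. For $x\in I_j$ and $|z|=1$,
\[
\log\frac{z-x}{z-a_j}=-\sum_{l\ge1}\frac1l\bigl(2^j(x-a_j)\bigr)^l\Bigl(\frac{2^{-j}}{z-a_j}\Bigr)^l,
\]
where the first bracket lies in $[0,\frac12]$ and the second has modulus at most $1$. Let $l_0=\lceil6\log_2n\rceil$. Define the type of $y$ as the list of the sums
\[
\sum_{i:\,y_i\in I_j}\bigl(2^j(y_i-a_j)\bigr)^l,\qquad\text{for all }j\text{ and }0\le l\le l_0,
\]
each rounded down to a multiple of $n^{-5}$. These are $O(L^2)$ numbers in $[0,n]$, so there are $\exp(O(L^3))$ types. If $y$ and $y'$ have the same type, they have equally many coordinates in each $I_j$, and on the unit circle
\[
|Q_{y'}^2/Q_y^2-1|=O(L^2n^{-5}+k2^{-l_0})=O(n^{-4}).
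\]
Thus one representative of each type gives the required net.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{strong}]
We may assume $d\le n$. Let $U$ be the intersection of $\bigcup_yT_y$ with the unit ball. By \eqref{tangent}, it suffices to show that $\ker G\cap U=\{0\}$ with probability tending to $1$. By Lemma~\ref{curve}, every $v\in T_y$ with $\|v\|\le1$ has the form
\begin{equation}\label{repr}
v=v_0+\int\hat\kappa_x\,\mu(dx),\qquad v_0\in W_y^\perp,\quad\mu([0,1])=O(\sqrt L).
\end{equation}

\emph{Case (a).} We show that $T_y$ is very close to a subspace of dimension not much larger than $2k$. The device is the Zolotarev-type estimate known from the low-rank approximation of Cauchy matrices \cite{BT}. Choose $l_0$ distinct points in each of the intervals $I_j$ above, and let $E_y$ be spanned by $W_y^\perp$ and the vectors $\kappa_c$ at these points. Then $\dim E_y\le2k+O(L^2)$.

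For $x,c\in I_j$ we have $|b_c(x)|\le\frac12$. Lemma~\ref{kernel}(c) gives $\dist(\hat\kappa_x,E_y)\le n^{-6}$ for $x\le1-n^{-6}$. By Lemma~\ref{kernel}(b), the distance is then $O(n^{-5})$ on all of $[0,1]$. Combine this with \eqref{repr}, \eqref{cover} and Lemma~\ref{nets}. We obtain $\exp(O(L^3))$ subspaces $E_y$ such that every unit vector in $U$ lies within $2n^{-3}$ of one of them.

For $2\le j\le d$, the least singular value of a standard Gaussian $d\times j$ matrix is at most $t$ with probability at most $(et\sqrt d)^{d-j+1}$; see \cite{CD}. Take $t=n^{-2}$ and $j=\dim E_y$. For large $c_0$ the bound is at most $\exp(-c_0L^3/2)$, and a union bound applies. So, with probability tending to $1$, we have $\|Gv\|\ge n^{-2}\|v\|$ on all our subspaces, and also $\|G\|\le3\sqrt n$. Then every unit vector $v\in U$ satisfies $\|Gv\|\ge\frac12n^{-2}-6n^{-5/2}>0$.

\emph{Case (b).} We estimate the Gaussian width $w(U)=\E\sup_{v\in U}\langle g,v\rangle$. Let $0<\eta\le1$. The curve $\hat\kappa$ has length $O(L)$. By \eqref{repr}, the unit ball of $T_y$ therefore lies within $\eta$ of a subspace of dimension $2k+O(L^{3/2}/\eta)$. Together with the first net of Lemma~\ref{nets}, this shows that $U$ can be covered by $\exp(O(L^2\eta^{-3/2}))$ balls of radius $\eta$.

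Let $Y$ be an $L^{-4}$-net with $\log|Y|=O(k\log L)$. By \eqref{cover} and Dudley's entropy bound,
\[
w(U)\le\E\max_{y\in Y}\|\Pi_{T_y}g\|+O\Bigl(\int_0^{L^{-4}}L\,\eta^{-3/4}\,d\eta\Bigr),
\]
and the last term is $O(1)$. Each function $\|\Pi_{T_y}g\|$ is $1$-Lipschitz in $g$ and has mean at most $\sqrt{\E V(T_y)}$. Gaussian concentration and Theorem~\ref{finite} give
\[
w(U)\le\max_y\sqrt{\E V(T_y)}+\sqrt{2\log|Y|}+O(1)\le\sqrt{\frac L{2\pi}}+O\bigl(\sqrt{k\log L}\bigr).
\]
By Gordon's theorem \cite{Gor}, if $\sqrt{d-1}\ge w(U)$, then $\ker G\cap U\ne\{0\}$ has probability at most $\exp(-\frac12(\sqrt{d-1}-w(U))^2)$. Under (b), with $c_0$ large, $\sqrt{d-1}-w(U)\to\infty$.
\end{proof}

\begin{bem}
If $\ker G\cap U=\{0\}$, then for every $y$ we can separate $GW_y^\perp$ from $\conv\{G\kappa_x:x\in[0,1]\}$. This produces a polynomial in the row space of $G$ that vanishes at $y_1,\dots,y_k$ and is positive elsewhere on $[0,1]$. So the cone $G\mathcal M_n$ is $k$-neighborly. Thus, for $\log^2n\ll d\le n$, a Gaussian projection of the moment cone to $\R^d$ is $(\frac d2-O(\log^2n))$-neighborly with probability tending to $1$.
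\end{bem}

For fixed $k$, the number of Gaussian measurements needed is therefore about $n/2$ for non-negative signals, $(k+\frac12)\log n$ for monotone signals, and $\frac1{2\pi}\log n$ for completely monotone signals. In the proportional regime $d/n\to\delta\in(0,1)$, Theorems~\ref{weak} and~\ref{strong} place both the weak and the strong threshold at $k/d=\frac12$ for every $\delta$. This is the limit imposed by the $2k$ parameters of the signal.

\end{document}
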